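# The price of polynomial time in oracle inequalities for sparse model-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** For spherical Gaussian mixtures with $q$ relevant variables among $p$, exhaustive penalized likelihood selection has squared Hellinger risk at most of order $\mathrm{KL}+q/n$, up to logarithms, where $\mathrm{KL}$ is the Kullback-Leibler bias. We study what remains of this oracle inequality in polynomial time. The number $K\ge2$ of components is fixed, the variance is known, and $q$ and $p$ are powers of $n$ with $\min(q^2,p)\ll n$. First, a polynomial-time estimator is built whose risk is at most $n^{o(1)}\sqrt{\mathrm{KL}+\min(q^2,p)/n}$ for every density. Second, the square root is shown to be necessary. On the bias, no statistical query estimator with polynomial budget improves it. On the other term, no polynomial-time estimator improves it, assuming a partite bipartite planted clique conjecture. Next, these matching bounds are extended to means with diameter of order $\sqrt{\ln n}$, where the exponent has three regimes. Finally, if sparse parity with noise is hard, no polynomial-time estimator satisfies an oracle inequality that is linear in the bias and has a polynomially small remainder.

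**Key-words:** Variable selection, Gaussian mixtures, Oracle inequality, Hellinger risk, Computational lower bounds.

## 1 Introduction

In model-based clustering, $n$ observations of $p$ variables are grouped by fitting a mixture to their density. When few variables carry the cluster structure, choosing them is a model selection problem. Maugis and Michel (2011) solve it with a penalized likelihood criterion and prove an oracle inequality: the squared Hellinger risk is bounded by the Kullback-Leibler bias plus a dimension term. Their procedure examines every subset of variables. To make it practicable, Meynet and Maugis-Rabusseau (2012) keep only the subsets proposed by the $\ell_1$-penalized method of Pan and Shen (2007). Their Lasso-MLE estimator also satisfies an oracle inequality, but relative to this random subcollection. It is then natural to ask whether a better subcollection, or any other fast method, can compete with the complete collection.

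Several results bear on this question. Gaïffas and Michel (2014) prove a sparsity oracle inequality for a generalized Bayesian procedure. In dimension one, Compton and Li (2026) obtain a Hellinger oracle inequality, up to logarithms, in nearly linear time. In dimension $p$, Doss *et al.* (2023) consider well-specified mixtures with $K$ fixed and means in a ball of constant radius. They show that the minimax squared Hellinger risk is of order $p/n$. Their polynomial-time estimators attain $p/n$ for $K=2$ and $\sqrt{p/n}$ in general; see also Do and Dao (2026) for recent work on moment methods. On the negative side, computational gaps for detection and clustering in sparse mixtures are studied by Verzelen and Arias-Castro (2017), Brennan and Bresler (2020) and Löffler *et al.* (2022). Under misspecification in total variation, Diakonikolas *et al.* (2017) show that statistical query estimators of a Gaussian mean lose the square root of a logarithm.

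In this paper, it is shown that the loss for the Hellinger oracle inequality is polynomial, already with two components, and that it affects the bias as well as the dimension term. For fixed $K$ and known variance, the exponent of the loss is determined as a function of the diameter of the means. For the models of Meynet and Maugis-Rabusseau, whose means are only bounded coordinatewise, the loss is a square root. The sharp lower bound on the bias holds for statistical query estimators. A weaker one holds for all polynomial-time estimators if sparse parity is hard. The lower bound on the dimension term assumes planted clique conjectures.

The lower bounds adapt known devices. Hiding a component by correcting moments near the origin is due to Diakonikolas *et al.* (2017, 2018). Sparse parities were embedded in Gaussian space by Klivans and Kothari (2014). Our clique reduction is a variant of the reduction of Brennan and Bresler (2020) to imbalanced sparse mixtures, with steps from Berthet and Rigollet (2013) and Ma and Wu (2015). To our knowledge, the failure of the oracle inequality, the exponents and the matching estimator are new.

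Section 2 defines the models and the computational assumptions. The estimator is described in Section 3. The results are stated in Section 4 and discussed in Section 5. The proofs are in the appendices.

## 2 Framework

### 2.1 The mixture models

The observations $Y_1,\dots,Y_n\in\mathbb R^p$ are independent with an arbitrary density $s$. We write $\phi$ for the standard Gaussian density in any dimension, and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The model $\mathcal S_{(K,J)}$ of Meynet and Maugis-Rabusseau consists of the $K$-component Gaussian mixtures with common covariance $\sigma^2I$ whose means vanish outside $J\subset\{1,\dots,p\}$. Their oracle inequality also assumes that $\sigma$ and the coordinates of the means are bounded.

Fix $K\ge2$ and $A>0$, and take $\sigma=1$. For $R\in(0,\infty]$, let $\mathcal C=\mathcal C(q,R)$ be the set of mixtures $\sum_{k=1}^K\pi_k\phi(\cdot-\mu_k)$ such that:

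- the $\mu_k$ belong to $[-A,A]^p$ and vanish outside a common set of at most $q$ variables;
- the set $\{0,\mu_1,\dots,\mu_K\}$ has Euclidean diameter at most $R$.

Thus $R=\infty$ corresponds to their bounded models with $|J|\le q$. The bias is $\mathrm{KL}(s,\mathcal C)=\inf_{f\in\mathcal C}\mathrm{KL}(s,f)$. Throughout the paper, $n\to\infty$ and
$$q=\lfloor n^a\rfloor,\qquad p=\lfloor n^b\rfloor,\qquad 0<a\le b,\qquad \beta:=\tfrac12-\min(a,b/2)>0. \tag{1}$$
We put $v_n=\min(q^2,p)/n$, so that $1/n\le v_n\le1$ and $v_n\sim n^{-2\beta}$.

The benchmark is penalized likelihood over the complete collection. By Theorem 7.11 of Massart (2007) and the entropy bounds of Meynet and Maugis-Rabusseau (2012, Appendix B), it satisfies, for every $s$,
$$\mathbb E\,d_H^2(s,\hat s)\le C\Big(\mathrm{KL}(s,\mathcal C)+\frac{q\ln n}{n}\Big). \tag{2}$$

### 2.2 Computational assumptions

A *polynomial-time estimator* is a randomized algorithm that runs in polynomial time and returns a density, given by a program evaluating it in polynomial time. The density need not be a mixture. As usual, rounding of real numbers is ignored; see Ma and Wu (2015) for discretization.

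A *statistical query estimator with budget $B$* (Feldman *et al.*, 2017) does not see the sample. It adaptively submits at most $B$ functions $\psi:\mathbb R^p\to[-1,1]$ and then returns a density. An answer is *admissible* if it lies within $1/B$ of $\int\psi s$. The estimator may be randomized, and its running time is unrestricted.

A test is said to *succeed* if both of its error probabilities tend to zero. Three conjectures are used, each only where it is named.

**(SP) Sparse parity with noise** (Feldman *et al.*, 2009; Valiant, 2015). One draws independent labelled points, uniform on $\{\pm1\}^N$. The label of $x$ is either an independent fair sign, or $\prod_{j\in T}x_j$ flipped with probability $1/4$, for an unknown set $T$ of size $m$. For every $C$, there is an $m$ such that no test running in time $O(N^C)$ succeeds.

**(PC) Planted clique.** For $\eta>0$, no polynomial-time test succeeds in detecting a clique of size $\lceil N^{1/2-\eta}\rceil$ planted uniformly in $G(N,1/2)$.

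**(PB) Partite bipartite planted clique** (Brennan and Bresler, 2020, Conjecture 2.3). Consider an $N\times M$ matrix of independent fair signs, with $N$ and $M$ polynomially related. Its rows are split into $k$ known blocks of equal size. Under the alternative, one row per block and $\ell$ columns are drawn uniformly, and their common entries are set to $+1$. If $k=o(\sqrt N)$ and $\ell=o(\sqrt M)$, no polynomial-time test succeeds.

## 3 A polynomial-time procedure

### 3.1 Motivation

Consider a cluster of small weight $\pi$, at a distance from the main cluster that is a large multiple of $\sqrt{\ln(1/\pi)}$. Missing it costs about $\pi$ in squared Hellinger distance. It changes each moment of fixed order by only about $\pi$. This change can be cancelled by a relative perturbation of the main cluster of size $\pi$, whose Kullback-Leibler cost is $\pi^2$. A method based on low-order moments therefore pays the square root of the bias. The procedure below is designed to pay no more than that.

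### 3.2 Description of the procedure

Split the sample into three parts of size $n_0=\lfloor n/3\rfloor$, one for each step. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Step 1.** Let $\hat\Sigma$ be the average of the $Y_iY_i^\top$. Compute a matrix $X$ that maximizes $\langle\hat\Sigma-I,X\rangle$, within $1/n$, under the constraints
$$0\preceq X\preceq I,\qquad \operatorname{tr}X\le K,\qquad \|X\|_1\le Kq.$$
This is a semidefinite relaxation of sparse principal component analysis (d'Aspremont *et al.*, 2007; Vu *et al.*, 2013). Let $V$ be spanned by the eigenvectors of $X$ with eigenvalue at least $1/2$. Then $\dim V\le2K$.

**Step 2.** Let $(e_l)$ be an orthonormal basis of $V$. Let $H_j$ be the monic Hermite polynomials for $\phi$, and let $[x]$ be the projection of $x$ on $[-\ln n,\ln n]$. For each multi-index $\kappa$ with $|\kappa|\le K-1$, put
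$$h_\kappa(y)=\prod_lH_{\kappa_l}\big([\langle e_l,y\rangle]\big),\qquad \psi_\kappa(y)=h_\kappa(y)\,y-\nabla h_\kappa(y).$$
Average the $\psi_\kappa(Y_i)$ and keep the $q$ coordinates of largest modulus, which gives a vector $\hat w_\kappa$. Let $W$ be spanned by $V$ and the $\hat w_\kappa$.

**Step 3.** Take a $1/n$-net of polynomial size of the ball of radius $A\sqrt q$ in $W$. Let $\mathcal F$ be the set of $K$-component mixtures with unit variance, means in this net, and weights that are positive multiples of $1/n$. Return a maximizer $\tilde s$ of the likelihood over $\mathcal F$.

The dimension of $W$ is bounded in terms of $K$. Hence $|\mathcal F|\le n^C$ and $\tilde s$ is a polynomial-time estimator. It does not depend on $R$.

## 4 Risk bounds

### 4.1 An oracle inequality in polynomial time

For $x\ge0$, define
$$\Psi_R(x)=\min_{0\le\theta\le1}x^{(1+\theta)/2}\,e^{\theta(1+\theta)R^2/2},\qquad \Psi_\infty(x)=\sqrt x .$$

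**Theorem 1.** *Assume (1), and let $R=\infty$ or $R=O(\sqrt{\ln n})$. Then, uniformly over all densities $s$,*
$$\mathbb E\,d_H^2(s,\tilde s)\le n^{o(1)}\,\Psi_R\big(\mathrm{KL}(s,\mathcal C)+v_n\big).$$

The proof is given in Appendix A. From now on, we write $R^2=2r\ln n$ with $r\in(0,\infty]$ fixed. Then $\Psi_R(n^{-2\alpha})=n^{-\gamma(\alpha,r)}$ for $\alpha>0$, where
$$\gamma(\alpha,r)=\begin{cases}2\alpha-2r&\text{if } r\le\alpha/3,\\ (\alpha+r)^2/(4r)&\text{if }\alpha/3\le r\le\alpha,\\ \alpha&\text{if } r\ge\alpha.\end{cases}$$
This function is familiar from sparse signal detection (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014). Here it measures a computational loss. Table 1 summarizes the upper bounds.

| Procedure | Diameter of the means | Risk bound, up to $n^{o(1)}$ |
|---|---|---|
| exhaustive selection | any | $\mathrm{KL}+q/n$ |
| $\tilde s$ | $R^2=o(\ln n)$ | $\mathrm{KL}+v_n$ |
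| $\tilde s$ | $R^2=2r\ln n$ | $\Psi_R(\mathrm{KL}+v_n)$ |
| $\tilde s$ | $R=\infty$ | $\sqrt{\mathrm{KL}+v_n}$ |

Table 1: Bounds on the squared Hellinger risk.

### 4.2 Lower bounds for the bias term

**Theorem 2.** *Assume (1), and let $r\in(0,\infty]$ and $\alpha,C,\varepsilon>0$. For $n$ large enough and every statistical query estimator $\hat s$ with budget $n^C$, there are a density $s$ and admissible answers such that*
$$\mathrm{KL}(s,\mathcal C)\le n^{-2\alpha}\qquad\text{and}\qquad\mathbb E\,d_H^2(s,\hat s)\ge n^{-\gamma(\alpha,r)-\varepsilon}.$$

These estimators therefore cannot improve the dependence of Theorem 1 on the bias, even with answers much more accurate than $n$ observations can provide. The example has two components and a known set of relevant variables. Its density is at most twice the approximating mixture, so the loss is not caused by heavy tails.

The next result is less precise but covers all polynomial-time estimators.

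**Theorem 3.** *Assume (1) and (SP), and let $r\in(0,\infty]$. For every polynomial-time estimator $\hat s$, there is $c>0$ such that, whatever $\eta>0$, the bound*
$$\mathbb E\,d_H^2(s,\hat s)\le n^{o(1)}\,\mathrm{KL}(s,\mathcal C)^{1-c}+O(n^{-\eta})$$
*does not hold uniformly over the densities with $\mathrm{KL}(s,\mathcal C)\le1$.*

In particular, under (SP), no polynomial-time estimator satisfies (2). This remains true if the constant is replaced by a power of $\ln n$ and the remainder by any negative power of $n$. By Theorem 1, the order $\sqrt{\ln n}$ of the diameter cannot be reduced in Theorem 3. Theorems 2 and 3 are proved in Appendix B.

### 4.3 Lower bounds for the dimension term and for random subcollections

**Theorem 4.** *Assume (1), let $\varepsilon>0$, and consider either of the following cases.*

1. *(PB) holds, $r\in(0,\infty]$, and $\gamma^*=\gamma(\beta,r)$.*
2. *(PC) holds, $r=\infty$, $b\ge a+1/2$, and $\gamma^*=\max(\beta,1/K)$.*

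*Then no polynomial-time estimator satisfies $\sup_{s\in\mathcal C}\mathbb E\,d_H^2(s,\hat s)=O(n^{-\gamma^*-\varepsilon})$. If moreover $b\ge3/2$, no subcollection $\widehat{\mathcal M}$ listed from the data in polynomial time satisfies*
$$\sup_{s\in\mathcal C}\ \mathbb E\Big[\min_{(K',J)\in\widehat{\mathcal M}}\Big\{\inf_{g\in\mathcal S_{(K',J)}}d_H^2(s,g)+\frac{|J|}n\Big\}\Big]=O(n^{-\gamma^*-\varepsilon}). \tag{3}$$

The proof is given in Appendix C. Under (PB), Theorems 1 and 4 show that the best polynomial-time exponent on $\mathcal C$ is exactly $\gamma(\beta,r)$, for every fixed $K\ge2$. For $r\ge\beta$, the rate is $\min(q,\sqrt p)/\sqrt n$, against $q/n$ for exhaustive selection. When $q=p$, the rate $\sqrt{p/n}$ of the general algorithm of Doss *et al.* (2023) thus becomes optimal in polynomial time, even for $K=2$, once $R^2\ge\ln(n/p)$. The ordinary conjecture (PC) gives the exact exponent when $r=\infty$, $b\ge a+1/2$ and $K\ge1/\beta$.

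Up to a constant, the expectation in (3) is a lower bound for the right-hand side of the oracle inequality of Meynet and Maugis-Rabusseau (2012, Theorem 1). The last statement therefore applies to their Lasso subcollection whenever it is computed with polynomially many EM iterations in total. It applies to every other fast preselection too, even if the likelihood is afterwards maximized exactly.

## 5 Discussion

These results do not contradict the oracle inequality for the Lasso-MLE estimator. They show that, under the stated assumptions, its restriction to a random subcollection cannot be removed in polynomial time. The obstruction is a rare cluster at a distance of order $\sqrt{\ln n}$ from the main one. Coordinatewise bounds on the means allow such a cluster as soon as $q\gg\ln n$.

Three limitations remain. The sharp exponent on the bias is established only for statistical query estimators, since the constant $c$ of Theorem 3 depends on the running time. Theorem 1 treats fixed $K$ and known variance, although the hard examples also belong to the models with unknown variance. Finally, factors $n^{o(1)}$ are not tracked.

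## A Proof of Theorem 1

A density $f\in\mathcal C$ is that of $Y=U+Z$, where $U=\mu_k$ with probability $\pi_k$ and $Z$ is an independent standard Gaussian vector. Let $P_W$ be the orthogonal projector on $W$, let $P_W^\perp=I-P_W$, and let $f_W$ be the density of $P_WU+Z$. Put $U^\kappa=\prod_l\langle e_l,U\rangle^{\kappa_l}$, where $(e_l)$ is an orthonormal basis of $V$.

### A.1 The cost of projecting the means

**Lemma 1.** *Let $R<\infty$, $f\in\mathcal C$, and $V\subset W$ with $\dim V\le2K$. Suppose that*
$$\mathbb E\|P_V^\perp U\|^2\le\delta\qquad\text{and}\qquad\|\mathbb E[U^\kappa P_W^\perp U]\|\le\delta\quad\text{for }|\kappa|\le K-1.$$
*Then, for all $\theta\in[0,1]$ and a constant $C$ depending only on $K$,*
$$d_H^2(f,f_W)\le Ce^{CR}\,\delta^{1+\theta}e^{\theta(1+\theta)R^2/2}.$$

*Proof.* We may assume $\delta\le1$. The span of $V$, the $\mu_k$ and the $P_W\mu_k$ has dimension at most $4K$. Both densities have the same Gaussian factor on its orthogonal complement, so we work in this span.

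Let $\mu_*$ be a mean of weight at least $1/K$. Then $\|P_W^\perp\mu_*\|\le\|P_V^\perp\mu_*\|\le\sqrt K$. Hence $U$, $P_VU$ and $P_WU$ lie in the ball with centre $\mu_*$ and radius $R'=R+\sqrt K$.

Fix $x$, and put $t=\|x-\mu_*\|$ and $g(u)=\phi(x-u)$. On this ball, the derivatives of $g$ of order at most $K$ are bounded by
$$G(t)=C(1+t+R)^Ke^{-(t-R')_+^2/2}.$$
Expand $g(U)$ and $g(P_WU)$ at $P_VU$. Since $\|P_WU-P_VU\|\le\|P_V^\perp U\|$, we get
$$|f(x)-f_W(x)|\le\big|\mathbb E\langle\nabla g(P_VU),P_W^\perp U\rangle\big|+G(t)\,\delta .$$

We now use Kergin interpolation (Kergin, 1980; Micchelli and Milman, 1980). Let $F$ be smooth, let $u_1,\dots,u_K$ be any points, and let $\Delta_j$ be the standard $j$-simplex, with mass $1/j!$. The polynomial
$$u\mapsto\sum_{j=0}^{K-1}\int_{\Delta_j}D^jF\Big(\sum_{i=1}^{j+1}\lambda_iu_i\Big)[u-u_1,\dots,u-u_j]\,d\lambda$$
agrees with $F$ at every $u_i$. Apply this on $V$, with $F=\nabla g$ and $u_k=P_V\mu_k$. As $\|u_k\|\le R$, it gives
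$$\nabla g(P_VU)=\sum_{|\kappa|\le K-1}c_\kappa U^\kappa,\qquad\|c_\kappa\|\le C(1+R)^KG(t).$$
Therefore $|f(x)-f_W(x)|\le C(1+R)^KG(t)\,\delta$.

Moreover $f(x)\ge\phi(x-\mu_*)/K$, and
$$(\sqrt f-\sqrt{f_W})^2\le\min\big(|f-f_W|,\ |f-f_W|^2/f\big)\le|f-f_W|^{1+\theta}f^{-\theta}.$$
It remains to integrate, in polar coordinates, a polynomial in $(t,R)$ times the exponential of $\theta t^2/2-(1+\theta)(t-R')_+^2/2$. This exponent is at most $\theta R'^2/2$ for $t\le R'$. For $t\ge R'$, it equals
$$\tfrac12\theta(1+\theta)R'^2-\tfrac12\big(t-(1+\theta)R'\big)^2 .$$
The polynomial factors and the difference between $R'$ and $R$ are absorbed in $Ce^{CR}$. ∎

### A.2 A deviation bound in the well-specified case

Suppose that the sample has density $f\in\mathcal C$. Fix $t\in[0,n]$ and put $\delta=(v_n+t/n)^{1/2}\le\sqrt2$. We write $x\lesssim y$ for $x\le C(\ln n)^Cy$, with $C$ independent of $n$, $t$ and $f$. A bounded number of concentration inequalities are used below, each conditionally on the previous steps. They are applied at level $t+C$, so that they hold together with probability at least $1-e^{-t}$.

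Let $\|z\|_{(j)}$ be the Euclidean norm of the $j$ entries of largest modulus of a vector or matrix $z$, or of all its entries if there are fewer. The entries beyond the $q^2$ largest have modulus at most $\|z\|_{(q^2)}/q$. Thus
$$|\langle w,z\rangle|\le\big(\|w\|_2+\|w\|_1/q\big)\,\|z\|_{(q^2)}, \tag{4}$$
where $\|\cdot\|_2$ is the Frobenius norm for matrices.

**Step 1.** Let $\hat\pi_k$ and $\bar Z_k$ be the frequency and the average noise of component $k$, with $\bar Z_k=0$ if the component is absent. Let $E=n_0^{-1}\sum_iZ_iZ_i^\top-I$. The projector $P$ on the span of the means is feasible, because $\|P\|_1\le q\|P\|_2\le q\sqrt K$. Put
$$w_k=(P-X)\mu_k=(I-X)\mu_k,\qquad S=\sum_k\hat\pi_k\,\mu_k^\top(I-X)\mu_k .$$
Expanding the inequality $\langle\hat\Sigma-I,P-X\rangle\le1/n$ gives
$$S\le\frac1n+2\sum_k\hat\pi_k|\langle w_k,\bar Z_k\rangle|+|\langle E,P-X\rangle|. \tag{5}$$

For a fixed matrix $D$ with $\|D\|_2=1$, the deviation inequality for Gaussian quadratic forms gives $\langle E,D\rangle\le2\sqrt{u/n_0}+2u/n_0$ with probability at least $1-e^{-u}$. There are two cases.

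- If $q^2\le p$, a net of at most $(5p^2)^{q^2}$ sparse matrices gives $\|E\|_{(q^2)}\lesssim\delta$. We apply (4), with $\|P-X\|_2\le2\sqrt K$ and $\|P-X\|_1\le2Kq$.
- If $q^2>p$, a net of at most $9^p$ unit vectors gives $\|E\|_{\mathrm{op}}\lesssim\delta$. The nuclear norm of $P-X$ is at most $2K$.

In both cases, the last term of (5) is $\lesssim\delta$.

Given the labels, $\sqrt{n_0\hat\pi_k}\,\bar Z_k$ is standard Gaussian or zero, so $\sqrt{\hat\pi_k}\|\bar Z_k\|_{(q^2)}\lesssim\delta$. Also $\|w_k\|_1\le2AKq$ and $\sum_k\hat\pi_k\|w_k\|_2^2\le S$. By (4) and (5), $S\lesssim\delta(1+\sqrt S)$, and hence $S\lesssim\delta$.

Finally $P_V^\perp\preceq2(I-X)$, and $\sum_k|\hat\pi_k-\pi_k|\lesssim\delta$ by Hoeffding's inequality. We obtain
$$\mathbb E\big[\|P_V^\perp U\|^2\wedge1\big]\le2S+\sum_k|\hat\pi_k-\pi_k|\lesssim\delta. \tag{6}$$
By convexity of $d_H^2$ and the inclusion $V\subset W$, for every $R$,
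$$d_H^2(f,f_W)\le2\,\mathbb E\big[1-e^{-\|P_W^\perp U\|^2/8}\big]\lesssim\delta. \tag{7}$$

**Step 2.** This step is needed only when $R=O(\sqrt{\ln n})$. In that case (6) gives $\mathbb E\|P_V^\perp U\|^2\lesssim\delta$.

The function $h_\kappa$ is Lipschitz. Gaussian integration by parts gives
$$w_\kappa^*:=\mathbb E\psi_\kappa(Y)=\mathbb E[h_\kappa(Y)U],$$
a vector with at most $q$ nonzero coordinates. Without truncation, the conditional mean of $h_\kappa(Y)$ given $U$ would be $U^\kappa$. Truncation occurs with probability at most $Ce^{-(\ln n-R)^2/2}$. By the Cauchy-Schwarz inequality, $\|w_\kappa^*-\mathbb E[U^\kappa U]\|\le1/n$ for large $n$.

For each unit vector $u$, we have $|\langle u,\psi_\kappa(Y)\rangle|\lesssim1+|\langle u,Z\rangle|$. Sub-Gaussian concentration and a net of the $2q$-sparse unit vectors show that the empirical mean $\bar\psi_\kappa$ satisfies $\|\bar\psi_\kappa-w_\kappa^*\|_{(2q)}\lesssim\delta$. Since $\hat w_\kappa$ is a closest $q$-sparse vector to $\bar\psi_\kappa$,
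$$\|\hat w_\kappa-w_\kappa^*\|^2\le2\langle\hat w_\kappa-w_\kappa^*,\bar\psi_\kappa-w_\kappa^*\rangle\le2\|\hat w_\kappa-w_\kappa^*\|\,\|\bar\psi_\kappa-w_\kappa^*\|_{(2q)}.$$
As $\hat w_\kappa\in W$, it follows that $\|\mathbb E[U^\kappa P_W^\perp U]\|\lesssim\delta$. Lemma 1 gives
$$d_H^2(f,f_W)\le n^{o(1)}\delta^{1+\theta}e^{\theta(1+\theta)R^2/2}. \tag{8}$$

**Step 3.** Choose $f_0\in\mathcal F$ with weights $\pi_k'\ge(1-K/n)\pi_k$ and means within $1/n$ of the $P_W\mu_k$. The Cauchy-Schwarz inequality gives
$$\int f_W^2/f_0\le\sum_k(\pi_k^2/\pi_k')\,e^{1/n^2}\le1+C/n .$$
Ratios of densities in $\mathcal F\cup\{f_W\}$ depend only on $P_WY$, which has the same law under $f$ and $f_W$. For $g\in\mathcal F$, the Markov and Cauchy-Schwarz inequalities therefore bound the probability that $g$ is at least as likely as $f_0$ by
$$\big(\mathbb E(g/f_0)^{1/4}\big)^{n_0}\le\Big(\mathbb E\sqrt{g/f_W}\ \mathbb E\sqrt{f_W/f_0}\Big)^{n_0/2}\le Ce^{-n_0d_H^2(f_W,g)/4}.$$
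A union bound over $\mathcal F$ gives $d_H^2(f_W,\tilde s)\lesssim\delta^2$.

Combine this with (8), or with (7) and $\theta=0$ if $R=\infty$. We get
$$\mathbb P_f\Big(d_H^2(f,\tilde s)>\Lambda\,(v_n+t/n)^{(1+\theta)/2}\Big)\le e^{-t}, \tag{9}$$
where $\Lambda=n^{o(1)}e^{\theta(1+\theta)R^2/2}$, or $\Lambda=n^{o(1)}$ if $R=\infty$. We may take $\Lambda\ge2$. Then (9) also holds for $t>n$, because $d_H^2\le2$.

### A.3 Change of measure

Put $\zeta=(d_H^2(f,\tilde s)/\Lambda)^{2/(1+\theta)}$. By (9), $\mathbb E_f\,e^{n(\zeta-v_n)/2}\le2$. For any density $s$, the variational formula for the Kullback-Leibler divergence gives
$$\tfrac n2\,\mathbb E_s(\zeta-v_n)\le n\,\mathrm{KL}(s,f)+\ln2 .$$
Hence $\mathbb E_s\zeta\le3(\mathrm{KL}(s,f)+v_n)$. By Jensen's inequality,
$$\mathbb E_s\,d_H^2(f,\tilde s)\le3\Lambda\,\big(\mathrm{KL}(s,f)+v_n\big)^{(1+\theta)/2}.$$
Moreover $d_H^2(s,f)\le\mathrm{KL}(s,f)\wedge2\le2\,\mathrm{KL}(s,f)^{(1+\theta)/2}$. The triangle inequality and minimization over $f$ and $\theta$ complete the proof. ∎

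## B Proofs of the lower bounds for the bias term

### B.1 Two lemmas

The first lemma is the classical Hellinger computation for sparse mixtures (see Cai and Wu, 2014), in the form needed here.

**Lemma 2.** *Let $\alpha,r\in(0,\infty)$. Suppose that $\pi=n^{-\alpha+o(1)}$, that $\pi'$ and $|c|$ are at most $n^{-\alpha+o(1)}$, and that $\rho=\sqrt{(2r+o(1))\ln n}$. Every density $u$ on $\mathbb R$ such that*
$$u\ge(1-\pi')\,\phi(\cdot-c)+\pi\,\phi(\cdot-c-\rho)$$
*satisfies $d_H^2(u,\phi)\ge n^{-\gamma(\alpha,r)-o(1)}$.*

*Proof.* We have $d_H^2(\phi,\phi(\cdot-c))\le c^2/4$ and $\gamma(\alpha,r)<2\alpha$, so we may assume $c=0$. For $\theta\in[0,1]$, the interval $[(1+\theta)\rho,(1+\theta)\rho+1]$ has Gaussian mass $n^{-(1+\theta)^2r+o(1)}$. On this interval,
$$u(x)/\phi(x)-1\ge\pi e^{\rho x-\rho^2/2}-\pi'\ge n^{(1+2\theta)r-\alpha-o(1)}.$$
Use the inequality $(\sqrt{1+z}-1)^2\ge\min(z,z^2)/6$, valid for $z\ge0$. The choices $\theta=1$, $\theta=(\alpha-r)/(2r)$ and $\theta=0$ give the three cases of $\gamma$. ∎

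**Lemma 3.** *Let $h_n\ge1/n$, and let $\mathcal A_n$ be a set of densities with $d_H^2(s,\phi)\ge h_n$. Suppose that an estimator has risk $o(h_n)$ uniformly on $\mathcal A_n\cup\{\phi\}$. Then one run of the estimator and $n^3$ evaluations of its output give a successful test of $\phi$ against $\mathcal A_n$.*

*Proof.* The quantity
$$\int\frac{(\hat s-\phi)^2}{\hat s+\phi}=2-4\int\frac{\hat s}{\hat s+\phi}\,\phi$$
lies between $d_H^2(\hat s,\phi)$ and $2d_H^2(\hat s,\phi)$. With $n^3$ Gaussian draws, it is estimated within $o(1/n)$ in probability. Reject $\phi$ when the estimate exceeds $h_n/2$. Markov's inequality and the triangle inequality show that this test succeeds. ∎

### B.2 Proof of Theorem 2

If $r=\infty$, replace it by $\alpha$. This shrinks $\mathcal C$ without changing $\gamma$.

**Step 1. Construction.** Fix an integer $m$ with $a(m+1)/2>3C+2r$. Let $Q$ vanish outside $[-1,1]$ and equal, on $[-1,1]$, the polynomial of degree at most $m$ such that
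$$\int x^jQ(x)\phi(x)\,dx=\int x^j\big(\phi(x-R)-\phi(x)\big)\,dx,\qquad0\le j\le m .$$
The matrix of this linear system is an invertible Gram matrix depending only on $m$. Hence $\|Q\|_\infty\le C_mR^m$ for large $n$. Put
$$\pi=\frac{n^{-\alpha}}{2+2\|Q\|_\infty},\qquad u=(1-\pi-\pi Q)\,\phi+\pi\,\phi(\cdot-R).$$
Then $u$ is a density with the same first $m$ moments as $\phi$. Lemma 2 gives $h:=d_H^2(u,\phi)\ge n^{-\gamma(\alpha,r)-o(1)}$.

For $w\in\{\pm q^{-1/2}\}^q\times\{0\}^{p-q}$, define
$$F_w(y)=(u/\phi)(\langle w,y\rangle)-1,\qquad s_w=(1+F_w)\,\phi .$$
Then $d_H^2(s_w,\phi)=h$. The mixture $f_w=(1-\pi)\phi+\pi\phi(\cdot-Rw)$ belongs to $\mathcal C$ for large $n$, and
$$\mathrm{KL}(s_w,f_w)\le\int\frac{(s_w-f_w)^2}{f_w}\le\frac{\pi^2\|Q\|_\infty^2}{1-\pi}\le n^{-2\alpha}.$$

**Step 2. A single query.** In $L^2(\phi)$, we have $\|F_w\|\le\pi e^{R^2/2}+\pi\|Q\|_\infty\le n^r$. The Hermite expansion of $u/\phi-1$ starts at degree $m+1$. Since
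$$\mathbb E\big[H_j(\langle w,Z\rangle)H_l(\langle w',Z\rangle)\big]=j!\,\langle w,w'\rangle^j\,\mathbf 1_{j=l},$$
we get $|\langle F_w,F_{w'}\rangle|\le n^{2r}|\langle w,w'\rangle|^{m+1}$.

Let $w,w'$ be independent and uniform, and let $|\psi|\le1$. The Cauchy-Schwarz inequality in $L^2(\phi\otimes\phi)$ and Khintchine's inequality give
$$\mathbb E\langle\psi,F_w\rangle^2\le\big(\mathbb E\langle F_w,F_{w'}\rangle^2\big)^{1/2}\le C_m\,n^{2r}q^{-(m+1)/2}.$$

**Step 3. Conclusion.** Run the estimator with the answers $\int\psi\phi$, and call its output $\hat s_0$. This run does not depend on $w$. By Markov's inequality, the probability that one of its answers is not admissible for $s_w$ is at most $C_mn^{3C+2r}q^{-(m+1)/2}$, which is below $1/2$ for large $n$.

If $\mathbb E\,d_H^2(\phi,\hat s_0)\ge h/16$, take $s=\phi$. Otherwise, $d_H^2(\phi,\hat s_0)\le h/4$ with probability at least $3/4$. Then, for some $w$, with probability at least $1/4$ all the answers are admissible for $s_w$ and $d_H^2(s_w,\hat s_0)\ge h/4$. Take $s=s_w$, and answer $\int\psi\phi$ whenever this is admissible. In both cases the risk is at least $h/16$. ∎

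### B.3 Proof of Theorem 3

Consider a sparse parity instance with parameters $N$ and $m$, and take $n=\lceil N^{2/b}\rceil$. We build a test whose running time is $O(N^C)$, with $C$ independent of $m$ and $\eta$. The integer $m$ is then chosen according to (SP), and we set $c=1/(10m)$. Suppose that the bound of the theorem holds for some $\eta>0$.

**Step 1. Reduction.** Put $\nu=\sqrt{\epsilon\ln n}$, where $\epsilon>0$ satisfies $4m\epsilon<\min(\eta,1)$ and $m\epsilon\le2r$. Define
$$L(z)=e^{\nu z-\nu^2/2},\qquad\lambda=L(3\nu)=e^{5\nu^2/2},\qquad\tilde L=L\wedge\lambda-\int(L\wedge\lambda)\,\phi .$$
The function $\tilde L/\lambda$ is centred under $\phi$ and takes values in $[-1,1]$.

Draw $3n$ points and keep $n$ of those with label $+1$, which is possible with probability tending to one. They are uniform under the null. Under the alternative, they have density $1+\frac12\prod_{j\in T}x_j$ with respect to the uniform law.

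Replace each coordinate $x_j$ by an independent draw $z_j$ from $(1+x_j\tilde L/\lambda)\phi$, obtained by rejection sampling with acceptance probability $1/2$. Under the null, $z$ has density $\phi$. Under the alternative, its density is
$$s_T=\Big(1+\pi\prod_{j\in T}\tilde L(z_j)\Big)\phi,\qquad\pi=\tfrac12\lambda^{-m}.$$
We compare $s_T$ with the mixture $f_T=\big(1-\pi+\pi\prod_{j\in T}L(z_j)\big)\phi$, whose two means are $0$ and $\nu\mathbf 1_T$.

To meet the bound $A$, let $D=\lceil\nu^2/A^2\rceil$. Replace each $z_j$ by $z_j\mathbf 1/\sqrt D\in\mathbb R^D$ plus independent standard Gaussian noise orthogonal to $\mathbf 1$. Then append $p-ND$ standard Gaussian coordinates. These operations preserve the divergences, and for large $n$ they map $f_T$ into $\mathcal C$.

**Step 2. Bias and separation.** In $L^2(\phi)$, we have $\|\tilde L\|\le\|L\|=e^{\nu^2/2}$ and
$$\|(L-\lambda)_+\|^2\le\int_{3\nu}^\infty L^2\phi=e^{\nu^2}\,\mathbb P\big(\mathcal N(2\nu,1)>3\nu\big)\le e^{\nu^2/2}.$$
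Thus $\|L-\tilde L\|\le2e^{\nu^2/4}$. Replacing the factors of the product one at a time gives
$$\mathrm{KL}(s_T,f_T)\le2\pi^2\Big\|\prod_T\tilde L-\prod_TL+1\Big\|^2\le C_m\pi^2e^{(m-1/2)\nu^2}\le C_m\,n^{-(4m+1/2)\epsilon}.$$
On the other hand, $|s_T/\phi-1|\le1/2$, and $\|\tilde L\|\ge\|L\|/2$ for large $n$. Hence, for some $c_m>0$,
$$d_H^2(s_T,\phi)\ge\tfrac16\pi^2\|\tilde L\|^{2m}\ge c_m\,n^{-4m\epsilon}=:h_n .$$

Since $(4m+1/2)(1-c)>4m$ and $\eta>4m\epsilon$, the assumed bound makes the risk $o(h_n)$ under both hypotheses. Lemma 3 then gives a successful test, which contradicts (SP). ∎

## C Proof of Theorem 4

We may assume $\gamma^*+\varepsilon<1$. Put $r_0=\min(r,1)$, and let $\eta>0$ be small.

**Step 1. A matrix with a planted block.** In case 1, put $a'=1/2-\beta$ and take the (PB) instance with
$$k=\lfloor n^{1/2-\eta}\rfloor,\quad N=k\lfloor n/k\rfloor,\quad\ell=\lfloor n^{a'-\eta}\rfloor,\quad M=\lfloor n^{2a'}\rfloor .$$

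In case 2, put $a'=\max(1/2-\gamma^*,5\eta/2)$, and start from a (PC) instance on $2n$ or $2n+1$ vertices. Keep the signed adjacency matrix between $N=n$ vertices and $M=\lfloor n^{1/2+a'}\rfloor$ other vertices. The numbers $k$ and $\ell$ of clique vertices on the two sides are hypergeometric, hence concentrated around their means.

In both cases $2\eta<a'\le a$ and $M\le\min(p,n^{1/2+a'})$. Under the alternative, the matrix has a block $S\times T$ of ones, of size $k\times\ell$. With probability tending to one, $k\asymp n^{1/2-\eta}$ and $\ell\sim\ell_0$, for a known $\ell_0\asymp n^{a'-\eta}$. Under the null, we set $T=\emptyset$.

**Step 2. Gaussian entries.** Let $\vartheta=1/\ln n$ and $g(z)=(e^{\vartheta z-\vartheta^2/2}-1)\wedge1$. Replace each sign $x$ by a draw from the density proportional to $(1+xg)\phi$. The truncation changes $g$ by at most $e^{-c\ln^2n}$ in $L^1(\phi)$, for some $c>0$. Up to an error of this order, a fair sign becomes $\mathcal N(0,1)$ and the sign $+1$ becomes $\mathcal N(\vartheta,1)$. The new matrix is thus within $o(1)$, in total variation, of
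$$X=\vartheta\,\mathbf 1_S\mathbf 1_T^\top+Z,$$
where $Z$ has independent standard Gaussian entries.

**Step 3. Mixing the rows.** Put $\omega=n^{a'-1-2\eta}$. Draw an $n\times N$ matrix $\Gamma$ with independent rows $\Gamma_i$, as follows.

- In case 1, choose one block uniformly. The entries in this block are independent centred Bernoulli variables with parameter $k\omega$. The other entries are zero.
- In case 2, all entries are independent centred Bernoulli variables with parameter $\omega$.

In both cases $\mathbb E\,\Gamma_i\Gamma_i^\top\preceq\omega I$. Since $n\omega$ is a positive power of $n$, Chernoff's bound gives $\max_i\|\Gamma_i\|^2\le2n\omega$ with probability tending to one.

We use the matrix Chernoff inequality (Tropp, 2012). Suppose that independent positive semidefinite $N\times N$ matrices have norms at most $B$, and that the mean of their sum has norm at most $\mu_0$. Then, for $u\ge e\mu_0$, the norm of their sum exceeds $u$ with probability at most $N(e\mu_0/u)^{u/B}$. Applied to the matrices $\Gamma_i\Gamma_i^\top\mathbf 1_{\|\Gamma_i\|^2\le2n\omega}$, it gives $\|\Gamma\|_{\mathrm{op}}^2\le n\omega\ln n$ with probability tending to one.

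Define $\lambda>0$ by $\lambda^2\vartheta^2\ell_0=2(r_0-\eta)\ln n$. On the preceding event, $\lambda^2\|\Gamma\|_{\mathrm{op}}^2=O(n^{-\eta}\ln^4n)\le1$. With a new standard Gaussian matrix $Z'$, we can therefore form
$$\lambda\Gamma X+(I-\lambda^2\Gamma\Gamma^\top)^{1/2}Z'.$$
Given $\Gamma$, this matrix is $\lambda\vartheta(\Gamma\mathbf 1_S)\mathbf 1_T^\top$ plus standard Gaussian noise. Append $p-M$ standard Gaussian columns and permute all the columns uniformly. We still call $T$ the set of planted columns.

Given $S$, $T$ and the permutation, the rows are within $o(1)$, in total variation, of an $n$-sample distributed as
$$\xi\mu+\mathcal N(0,I_p),\qquad\mu=\lambda\vartheta\mathbf 1_T,\qquad\xi=\langle\Gamma_1,\mathbf 1_S\rangle .$$

**Step 4. The resulting density.** Under the null, the density is $\phi$. Under the alternative, we have $\|\mu\|^2\sim2(r_0-\eta)\ln n$, $\|\mu\|_\infty\to0$ and $\ell\le q$. Moreover $k\omega\asymp n^{-\alpha}$, where $\alpha=1/2-a'+3\eta$.

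In case 1, each block contains exactly one element of $S$. So $\xi+k\omega$ is Bernoulli with parameter $k\omega$, and the density $s$ is a centred two-component mixture in $\mathcal C$. Here $\alpha=\beta+3\eta$.

In case 2, $\xi+k\omega$ is binomial with parameters $k$ and $\omega$, and $\gamma^*<\alpha\le\gamma^*+3\eta$. As $K\alpha>1$, we have $n(k\omega)^K\to0$. Truncating the $n$ binomial variables at $K-1$ therefore changes the law of the sample by $o(1)$. The resulting density $s$ belongs to $\mathcal C(q,\infty)$.

In both cases, Lemma 2 applies to the projection on $\mu/\|\mu\|$. By continuity of $\gamma$, for $\eta$ small and $n$ large,
$$d_H^2(s,\phi)\ge n^{-\gamma(\alpha,r_0-\eta)-o(1)}\ge n^{-\gamma^*-\varepsilon/3}. \tag{10}$$
By Lemma 3, a polynomial-time estimator with risk $O(n^{-\gamma^*-\varepsilon})$ would contradict (PB) or (PC).

**Step 5. Random subcollections.** Suppose that $b\ge3/2$ and that (3) holds. Reject the null when $\widehat{\mathcal M}$ contains a set $J$ with $|J|\le n^{1-\gamma^*}$ that includes at least $\ell_0/\ln n$ of the $M$ original columns.

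Under the null, the Gaussian sample is independent of the permutation. The number of original columns in a given set of this size is hypergeometric. Its mean is at most $n^{1-\gamma^*}M/p=O(n^{a'-\gamma^*})$, which is $o(\ell_0/\ln n)$ when $\eta<\gamma^*$. Each set thus causes rejection with probability at most $2^{-\ell_0/\ln n}$. Since $\widehat{\mathcal M}$ has polynomial size, the probability of rejection tends to zero.

Under the alternative, apply Markov's inequality to (3). With probability tending to one, there are $(K',J)\in\widehat{\mathcal M}$ and $f\in\mathcal S_{(K',J)}$ such that
$$|J|\le n^{1-\gamma^*}\qquad\text{and}\qquad d_H^2(s,f)\le n^{-\gamma^*-\varepsilon/2}.$$
Suppose that $|J\cap T|<\ell_0/\ln n$. Then $\|\mu_{T\setminus J}\|\sim\|\mu\|$, so the marginal $u$ of $s$ in the direction of $\mu_{T\setminus J}$ also satisfies (10).

The marginal of $f$ is $\mathcal N(0,\sigma^2)$, both in this direction and on any coordinate outside $J\cup T$. On such a coordinate, the marginal of $s$ is $\phi$. The triangle inequality gives $d_H(u,\phi)\le2d_H(s,f)$, which contradicts (10). Hence $|J\cap T|\ge\ell_0/\ln n$ and the test rejects. The test therefore succeeds, which contradicts (PB) or (PC). ∎
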